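# SHARP LIMITS OF ADAPTIVITY IN DERIVATIVE-FREE ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** — We construct a continuous derivative-free method that uses three function values per iteration and carries one adaptive parameter besides the iterate. It converges from every starting point, with nonincreasing error, for every continuous function that is negative to the left of its zero and positive to the right. At an analytic simple zero its order is five. The parameter cannot be removed: no continuous method without memory, using a bounded number of function and derivative values, converges globally for all increasing polynomials. We also determine the maximal order of semialgebraic methods with $n$ function values and $k$ convergent parameters, when the error estimate must tolerate independent perturbations of the stored numbers. This order is the largest eigenvalue of an explicit Hankel matrix. For three evaluations it is $5$ with one parameter and $5.156\ldots$ with any larger number.

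**Mathematics Subject Classification:** 65H05, 65Y20.

**Keywords:** nonlinear equations, derivative-free methods, adaptive parameters, global convergence, maximal order, lower bounds.

## 1. Introduction

Kung and Traub [9] conjectured, and Colbrook [4] has proved, that an iteration without memory that uses $n$ evaluations has order at most $2^{n-1}$. The simplest derivative-free iteration attaining this bound is Steffensen's method

$$x^+=x-\frac{\beta f(x)^2}{f(x)-f(x-\beta f(x))}. \tag{1.1}$$

Khattri and Agarwal [8] added a second step to (1.1) and obtained a fourth-order family with three evaluations. They noted that the unavailable choice $\beta=1/f'(\gamma)$, where $\gamma$ is the zero, gives order at least five, and they estimated this value adaptively. On their examples with $f''(\gamma)\ne0$ the computed order was about $4.5$. Their method also converged from several starting points at which its competitors failed.

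The aim of this paper is to determine how much speed and robustness an adaptive parameter can provide. One parameter gives global convergence and order five together, for functions with a single zero and sign change (Theorem 2.1). Five is maximal for semialgebraic methods, in the sense of order defined in Section 3.1, and we find the maximum for all numbers of evaluations and parameters (Theorem 3.1). Without a parameter, no continuous method is globally convergent even on increasing polynomials (Theorem 3.2).

Self-accelerating parameters go back to Traub [11]. With unrestricted memory the order is bounded by $2^n$ [3]. Methods that retain exact pairs $(z,f(z))$, such as those of [8] and the sixth-order three-evaluation methods of Džunić and Petković [6], are not limited by Theorem 3.1. That theorem concerns stored numbers that only have to approximate their limits.

Globally convergent hybrid methods are classical [1, 2]. They start from a bracket and store several points and values. The closest negative results are those of Wasilkowski [12], for stationary iterations on complex analytic functions, and McMullen [10], for complex rational iterations on polynomials. Theorem 3.2 finds an obstruction among real increasing functions, where bisection succeeds.

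## 2. Method and convergence analysis

Write $\langle a\rangle_l^u=\min\{u,\max\{l,a\}\}$. The state is a pair $(x,\beta)$ with $\beta>0$, and the iteration stops if $f(x)=0$. Otherwise, put

$$h=\beta f(x),\qquad w=x-h,\qquad t=\frac{f(w)}{f(x)},\qquad \tau=\langle t\rangle_0^{1/4},\qquad y=x-\frac{h}{1-\tau}.$$

We propose the method

$$
\begin{cases}
x^+=x-\theta_1h\,\dfrac{1+\kappa\tau}{1-\tau},\\[3mm]
\beta^+=\beta\left[\theta_2\,(1-\tau^5)\,\dfrac{1+\kappa(1+\tau)}{1-\tau}+(1-\theta_2)(1-\sigma)\right],
\end{cases}\tag{2.1}
$$

where

$$\mu=\min\{|h|,\tfrac1{64}\},\qquad r=\Big\langle \frac{f(y)}{f(w)}\Big\rangle_{-\sqrt\mu}^{\sqrt\mu},\qquad \kappa=\frac{r}{(1-r)(1-\tau r)},$$

$$\theta_1=\langle t/\mu\rangle_0^1,\qquad \theta_2=\langle t/\mu-1\rangle_0^1,\qquad \sigma=\min\{\tfrac12,(|h|+|t|)^{1/4}\}.$$

If $f(w)=0$, we set $r=0$. Only $f(x)$, $f(w)$ and $f(y)$ are evaluated.

As in a backtracking line search, the iterate stays in place and $\beta$ decreases when $w$ passes the zero. The factor $1-\tau^5$ keeps $\beta$ slightly below $1/f'(\gamma)$. The sign of $f(w)$ then shows that the step is safe, while the bias is too small to lower the order.

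**Theorem 2.1.** *Let $f:\mathbf R\to\mathbf R$ be continuous, with $(z-\gamma)f(z)>0$ for $z\ne\gamma$. For all $x_0\in\mathbf R$ and $\beta_0>0$, the iterates of (2.1) satisfy*

$$|x_{j+1}-\gamma|\le|x_j-\gamma|-\tfrac13|x_{j+1}-x_j|, \tag{2.2}$$

*and they reach $\gamma$ or converge to it.*

*Suppose also that $f$ is analytic near $\gamma$, with $c_1=f'(\gamma)>0$. Then the map (2.1) extends continuously to $\mathbf R\times(0,\infty)$. Every nonterminating orbit satisfies $\beta_j\to1/c_1$ and, for all large $j$,*

$$E_{j+1}\le CE_j^5,\qquad E_j=\max\{|x_j-\gamma|^{1/2},\,|1-c_1\beta_j|\}. \tag{2.3}$$

*In particular, its R-order is at least five.*

*Proof.* Since $|r|\le1/8$, we have $|\kappa|<0.15$. Consequently,

$$1\le\frac{1+\kappa\tau}{1-\tau}\le\frac32,\qquad \frac12\le\frac{\beta^+}{\beta}\le2. \tag{2.4}$$

Where $f(x)\ne0$, the only possible discontinuity of $r$ is at $f(w)=0$. There $\theta_1=\theta_2=0$, so the map is continuous wherever $f(x)\neq0$.

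*Step 1: global convergence.* Put $e=x-\gamma$. If $t\le0$, then $x^+=x$. If $t>0$, then $|h|<|e|$, and the step points towards $\gamma$ and has length at most $3|h|/2$. If it does not pass $\gamma$, then (2.2) is immediate. If it does, then $|e^+|\le|h|/2\le|e|-|h|/2$, which again gives (2.2). Thus the step lengths are summable and $x_j$ has a limit $x^*$.

Suppose that $f(x^*)\ne0$. By continuity there is an $\eta\in(0,1/64)$ such that, for large $j$, the inequality $|h_j|\le\eta$ implies $t\ge1/2$ and $r\ge0$. For such $j$,

$$|x_{j+1}-x_j|\ge|h_j|,\qquad \beta_{j+1}\ge1.3\,\beta_j.$$

If $|h_j|>\eta$, the step has length at least $\theta_1\eta$. For large $j$ this forces $\theta_1<1$, so $\theta_2=0$ and $\beta_{j+1}\le(1-\eta^{1/4})\beta_j$.

Now $f(x_{j+1})/f(x_j)\to1$. Hence $|h_j|$ eventually grows geometrically while it is at most $\eta$ and decays geometrically while it exceeds $\eta$. By (2.4), also $|h_{j+1}|\ge|h_j|/3$ for large $j$. Therefore $|h_j|\in[\eta/3,\eta]$ infinitely often, and infinitely many steps have length at least $\eta/3$. This contradiction gives $x^*=\gamma$.

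*Step 2: convergence of the parameter.* Assume now that $\gamma$ is an analytic simple zero, and put $\delta=1-c_1\beta$. Uniformly for $\beta$ in a compact subset of $(0,\infty)$, as $e\to0$,

$$|h|\asymp|e|,\qquad t=\delta+O(e),\qquad\kappa\to0.$$

It follows that $c_1\beta^+=g(c_1\beta)+o(1)$, where

$$
g(b)=\begin{cases}
\frac43(1-4^{-5})\,b,&0<b\le\frac34,\\
1-(1-b)^5,&\frac34\le b\le1,\\
b\,\big(1-\min\{\frac12,(b-1)^{1/4}\}\big),&b\ge1.
\end{cases}
$$

The convergence is uniform also near $b=1$, because the two factors weighted by $\theta_2$ and $1-\theta_2$ both tend to $1$ as $(e,\delta)\to0$. The function $g$ is continuous. Together with (2.2), this gives the continuous extension.

On $(0,1)$ the function $g$ is increasing and $b<g(b)<1$. For $b>1$ we have $b/2\le g(b)\le\max\{1,b/2\}$. Hence the iterates $g^m$ tend to $1$ uniformly on compact sets.

For small $e$, the inequality $c_1\beta\ge2$ gives $t<0$ and $\beta^+<\beta$, while $c_1\beta\le1/2$ gives $t\ge1/4$ and $\beta^+>\beta$. By (2.4), the $\beta_j$ stay in a compact subset of $(0,\infty)$. Thus $c_1\beta_{j+m}=g^m(c_1\beta_j)+o(1)$ for each fixed $m$, and $c_1\beta_j\to1$.

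*Step 3: error equations.* Let $(e,\delta)$ be small and $t\ge|h|$. Then $\mu=|h|$, $\theta_1=1$ and $\tau=t$, and $y$ is the secant point of $x$ and $w$. Therefore $f(y)/f(w)=O(e)$, and $r$ equals this ratio.

The quadratic interpolating the local inverse $F=f^{-1}$ at $f(x),f(w),f(y)$ is

$$P(Y)=x-\frac{h}{1-t}\big[1-q+\kappa(q-1)(q-t)\big],\qquad q=\frac{Y}{f(x)}.$$

So $P(0)=x^+$ and $P'(0)=\beta(1+\kappa(1+t))/(1-t)$. The three interpolation abscissae are $O(e)$, $O(te)$ and $O(te^2)$. The interpolation remainder gives

$$e^+=O(t^2e^4),\qquad 1-c_1(1-t^5)P'(0)=t^5+O(te^2). \tag{2.5}$$

For all small $(e,\delta)$, whatever the sign of $t$, we have $\delta=O(\sigma^4)$. Hence

$$1-c_1\beta(1-\sigma)=\delta+(1-\delta)\sigma\ge\tfrac12|h|^{1/4}. \tag{2.6}$$

*Step 4: the order.* Put $E=\max\{|e|^{1/2},|\delta|\}$ and $\mathcal C=\{\delta>0,\ |e|\le a\delta^2\}$. A small state in $\mathcal C$ has $t\ge2|h|$, so $\theta_2=1$. By (2.5),

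$$\delta^+=\delta^5\big(1+o(1)+O(a^2)\big),\qquad e^+=O(a^4\delta^{10}).$$

Fix $a>0$ so small that all sufficiently small states of $\mathcal C$ are mapped into $\mathcal C$. For an arbitrary small state there are three cases.

1. If $t\ge2|h|$, then $\theta_2=1$, and (2.5) gives $E^+=O(E^5)$.
2. If $t\le|h|$, then $\theta_2=0$. By (2.2) and (2.6), the new state lies in $\mathcal C$.
3. If $|h|<t<2|h|$, then (2.5) and (2.6) give $e^+=O(e^6)$ and $\delta^+\ge-C|e|^3$. Either the new state lies in $\mathcal C$, or $\delta^+=O(|e|^3)$ and $E^+=O(E^6)$.

An orbit that enters $\mathcal C$ at a sufficiently late step remains there, in case 1. Any other orbit satisfies $E^+=O(E^5)$ at every late step. This proves (2.3). □

The next section shows in what sense this method cannot be improved.

## 3. Lower bounds and examples

A *method with $n$ evaluations and $k$ parameters* acts on a state $s=(s_0,\dots,s_k)$, where $s_0=x$. It evaluates $f$ at $n$ nodes, each a function of $s$ and the preceding values. The new state $s^+$ is a function of $s$ and the $n$ values. The method is *semialgebraic* if these functions are semialgebraic. This includes every finite formula built from arithmetic operations, real radicals and comparisons, such as (2.1).

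### 3.1. The limit of convergence enhancement through adaptivity

Put $c_j=f^{(j)}(\gamma)/j!$. We say that a method has *weighted order at least* $\rho>1$ if there are weights $a_0,\dots,a_k>0$ and limits $s_0^*=\gamma,s_1^*,\dots,s_k^*$ with the following two properties.

* The limits are semialgebraic functions of $\gamma,c_1,\dots,c_M$, for some $M$.
* For every real polynomial $f$ with a zero $\gamma$ at which $c_1>0$, there is a nonempty open set of vectors $\xi\in\mathbf R^{k+1}$ for which, as $\varepsilon\downarrow0$,

$$s_i=s_i^*+\varepsilon^{a_i}\xi_i\ \ (0\le i\le k)\quad\Longrightarrow\quad s_i^+-s_i^*=O(\varepsilon^{\rho a_i})\ \ (0\le i\le k). \tag{3.1}$$

Runs in which a node equals $\gamma$ are exempt.

This is Q-order measured by $\max_i|s_i-s_i^*|^{1/a_i}$, required only on an open cone. It describes error equations in which the parameters vary freely near their limits. It does not measure gains that depend on exact relations between the stored numbers. By case 1 above, method (2.1) has weighted order at least five, with weights $(2,1)$ and $\xi_0\ne0$, $\xi_1<0$.

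For $0\le i,j\le n-1$, define

$$H_{ij}=\begin{cases}2^{\,n-1-i-j},&i+j\le n-1,\\0,&i+j\ge n.\end{cases}$$

Let $\rho_{n,k}$ be the largest eigenvalue of the leading block of $H$ of size $\min\{k+1,n\}$.

**Theorem 3.1.** *Let $n\ge2$ and $k\ge0$. The maximal weighted order of a semialgebraic method with $n$ function values and $k$ parameters is $\rho_{n,k}$, and a rational method attains it. Moreover,*

$$\rho_{n,k}\le\tfrac43\big(1-4^{-k-1}\big)2^{n-1}, \tag{3.2}$$

*with equality if $2k\le n-1$.*

The construction uses inverse interpolation [9] with free leading coefficients, a device used for direct interpolation in [13]. Expressing an order as a Perron root follows Herzberger [7]. The main task is the upper bound, which must allow every choice of limits, weights and nodes. It uses an infinitesimal form of the perturbations in [3].

*Proof.* The block is entrywise at most the rank-one matrix $(2^{n-1-i-j})$, and equals it if $2k\le n-1$. This gives (3.2).

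*Step 1: attainment.* The case $k=0$ is in [9], and surplus parameters can be set to zero. So let $1\le k\le n-1$. Take $s_i^*=F^{(i)}(0)/i!$, where $F=f^{-1}$, and put $s_j=0$ for $j>k$. Write $y_l=f(z_l)$, and let $P_j$ be the polynomial of degree less than $j$ interpolating $F$ at $y_1,\dots,y_j$. Define

$$z_1=s_0,\qquad z_{j+1}=P_j(0)+s_j\prod_{l\le j}(-y_l)\quad(1\le j<n),\qquad s_i^+=\frac{P_n^{(i)}(0)}{i!}.$$

Then

$$\gamma-z_{j+1}=\big(F[y_1,\dots,y_j,0]-s_j\big)\prod_{l\le j}(-y_l).$$

In particular, near $s^*$ the nodes are distinct until one of them equals $\gamma$.

Let $a$ be the positive Perron vector of the block, and put $a_j=0$ for $j>k$. The first row dominates the others, so $a_j\le a_0$. Set $B_0=0$ and $B_{j+1}=2B_j+a_j$. By induction, $y_{j+1}=O(\varepsilon^{B_j+a_j})$, and these exponents are nondecreasing. The coefficients of degree at most $i$ in $\prod_{l\le n}(Y-y_l)$ are therefore $O(\varepsilon^{B_{n-i}})$. By the interpolation remainder, so is $s_i^+-s_i^*$. Since $B_{n-i}=(Ha)_i=\rho_{n,k}a_i$, we obtain (3.1).

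*Step 2: perturbations that the method cannot see.* Suppose that a semialgebraic method satisfies (3.1). Let $\mathbf k$ be the field generated by the finitely many constants in its rules and limits. Put $N=M+n$ and

$$f(z)=\sum_{j=1}^Nc_j(z-\gamma)^j,\qquad c_1>0.$$

Choose $\gamma,c_1,\dots,c_N$, and then $\xi$ in the open set for $f$, so that all these numbers are algebraically independent over $\mathbf k$. Let $\mathbf F\subset\mathbf R$ be the real closure of the field that they generate over $\mathbf k$.

Let $K$ be the real closed field of Hahn series in a positive infinitesimal $\varepsilon$, with real exponents and coefficients in $\mathbf F$. Let $v$ denote the least exponent of a series, and put $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$. We run the method in $K$ from the state (3.1). A finite sum of real powers of $\varepsilon$ has the same sign in $K$ as for small real $\varepsilon>0$. By quantifier elimination, equalities and inequalities about the run therefore transfer between the two settings.

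The partial derivatives with respect to $\gamma,c_j,\xi_i$ extend to $\mathbf F$ and act on $K$ coefficientwise. They do not decrease $v$.

Write $u=z-\gamma$, and let $\varphi\in\mathcal O[u]$ have degree at most $N$. Since $\partial_\gamma f=-f'$ and $\partial_{c_j}f=u^j$, there is a unique $\mathcal O$-linear combination $X'$ of $\partial_\gamma$ and the $\partial_{c_j}$ with $X'f=\varphi$. The quantities $\Lambda_i(\varphi)=X's_i^*$ are linear forms over $\mathbf F$ in the coefficients $\varphi_0,\dots,\varphi_M$. In particular, $\Lambda_0(\varphi)=-\varphi_0/c_1$. Put

$$L=\{\varphi:\ v(\Lambda_i(\varphi))\ge a_i\ \text{ for all }i\},$$

and define $L_\rho$ in the same way with $\rho a_i$ in place of $a_i$.

For $\varphi\in L$, the derivation

$$X=X'-\sum_i\varepsilon^{-a_i}\Lambda_i(\varphi)\,\partial_{\xi_i}$$

annihilates the state and does not decrease $v$. The output of a semialgebraic rule is algebraic over $\mathbf k$ and its inputs. Also, $X(f(z))=\varphi(z-\gamma)+f'(z)Xz$. Thus, if $\varphi$ vanishes at $e_l=z_l-\gamma$ for all $l\le j$, then $X$ annihilates everything computed from the state and the first $j$ values. Applying $X$ to $z_{j+1}-\gamma$ gives

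$$\varphi\in L,\quad\varphi(e_1)=\dots=\varphi(e_j)=0\quad\Longrightarrow\quad v(e_{j+1})\le v(\varphi_0). \tag{3.3}$$

Step 3 uses only (3.3) and shows that no node equals $\gamma$, so (3.1) applies to this run. Applying $X$ to $s_i^+-s_i^*$ then gives

$$\varphi\in L,\quad\varphi(e_1)=\dots=\varphi(e_n)=0\quad\Longrightarrow\quad\varphi\in L_\rho. \tag{3.4}$$

Order the forms by decreasing weight. Reduce them to echelon form by subtracting multiples of earlier forms from later ones, discard the zero forms, and normalize. This changes neither $L$ nor $L_\rho$. We obtain forms

$$\lambda_i(\varphi)=\varphi_i+\text{an }\mathbf F\text{-linear combination of }\varphi_0,\dots,\varphi_{i-1},\qquad i\in J,$$

with weights $d_i>0$. Here $0\in J\subset\{0,\dots,M\}$ and $|J|\le k+1$. Put $d_i=0$ for $i\notin J$, and let $D=\max_i d_i$.

*Step 3: accuracy of the nodes.* Call $\max\{0,v(e_l)\}$ the *level* of the node $z_l$. Assign to this node the factor $u-e_l$ if its level is positive, and the factor $1-u/e_l$ otherwise.

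Consider the first $j$ nodes, whose levels are finite by induction. Let $\pi$ be the product of their factors and $m$ the number of their positive levels. Let $\Sigma$ be the sum of their levels and $\Sigma_i$ the sum of the $i$ largest.

Modulo $\mathfrak m$, the polynomial $\pi$ is $u^m$ plus higher powers. We can therefore choose $q=1+\sum_{i\in J,\,i>m}q_iu^{i-m}\in\mathcal O[u]$ with $\lambda_i(\pi q)=0$ for all $i\in J$, $i>m$. Indeed, this linear system is unitriangular modulo $\mathfrak m$. For $i\le m$, the coefficients of $\pi q$ of degree at most $i$ have valuation at least $\Sigma-\Sigma_i$. Hence

$$\varepsilon^\alpha\pi q\in L,\qquad\alpha=\max_{0\le i\le m}(d_i-\Sigma+\Sigma_i)\ge0.$$

By (3.3), the next level is at most $\max_{i\le m}(d_i+\Sigma_i)$. In particular, it is finite.

Sort all $n$ levels as $\ell_1\le\dots\le\ell_n$. The earliest node of level at least $\ell_{j+1}$ is preceded only by nodes of smaller level. So, for some $i\le j$, the level $\ell_{j+1}$ is at most $d_i$ plus a sum of $i$ of the numbers $\ell_1,\dots,\ell_j$. Define

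$$S_j=\ell_1+\dots+\ell_j,\qquad A_0=0,\qquad A_j=D+\ell_2+\dots+\ell_j\quad(j\ge1).$$

Treating $i=j$ and $i<j$ separately, we obtain

$$\ell_1\le D,\qquad S_j\le A_j,\qquad \ell_{j+1}\le A_j+d_j\quad(1\le j<n). \tag{3.5}$$

*Step 4: accuracy of the parameters.* Let $\omega=\sum\omega_lu^l$ be the product of all $n$ factors. For $0\le m\le M$, take the least $\alpha\ge0$ with $\varepsilon^\alpha u^m\omega\in L$. If $\alpha>0$, some $\lambda_i$ has valuation exactly $d_i$ on this polynomial. This contradicts (3.4), since $\rho>1$. Hence $\alpha=0$ and $u^m\omega\in L_\rho$. Applying $\lambda_i$ for $m=i,i-1,\dots,0$ yields

$$\rho d_i\le\nu_i:=\min_{l\le i}v(\omega_l),\qquad i\in J. \tag{3.6}$$

We have $\nu_0=S_n$, and $\nu_i=0$ whenever $i$ is at least the number of positive levels. Thus $\rho D\le S_n$ and $J\subset\{0,\dots,n-1\}$.

For $1\le i<n$ and $m=n-i$, we claim that

$$\nu_i\le S_m\quad\text{if }\ell_m<\ell_{m+1},\qquad\quad \nu_i\le S_{m+1}\quad\text{in all cases}. \tag{3.7}$$

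If $\ell_m=0$, then $\nu_i=0$. If $\ell_m<\ell_{m+1}$, the expansion of $\omega_i$ has a unique term of least valuation $S_m$.

Finally, suppose that $\ell_m=\ell_{m+1}>0$. Substitute $u=\varepsilon^{\ell_m}U$ in $\omega$, divide by the least power of $\varepsilon$ that occurs, and reduce modulo $\mathfrak m$. The result is $U^pQ(U)$, where $Q$ has only real nonzero roots and $p<i<p+\deg Q$. By Rolle's theorem, such a $Q$ cannot have two consecutive zero coefficients. Therefore $v(\omega_i)=S_m$ or $v(\omega_{i-1})=S_{m+1}$. This proves (3.7).

*Step 5: comparison with $H$.* Put $b_0=D$ and $\Delta_0=0$. For $1\le j<n$, put $b_j=d_j$ and $\Delta_j=A_j+b_j-\ell_{j+1}\ge0$. Then $A_{j+1}=2A_j+b_j-\Delta_j$, so

$$A_{n-i}=\big(H(b-\Delta)\big)_i. \tag{3.8}$$

Suppose first that $\ell_1=\ell_2$. Then $\Delta_1\ge b_1$. With $J'=J\setminus\{1\}$, relations (3.5)–(3.8) give

$$\rho b_i\le\sum_{j\in J'}H_{\max\{i-1,0\},\,j}\;b_j,\qquad i\in J'.$$

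Enumerate $J'$ as $0=j_0<j_1<\cdots$. Then $j_l\ge l+1$ for $l\ge1$. Since $H$ is nonincreasing in each index, the matrix in this inequality is entrywise at most the leading block of $H$ of size $|J'|$. The Perron–Frobenius theorem gives $\rho\le\rho_{n,k}$.

Suppose now that $\ell_1<\ell_2$. Let $p$ be the positive Perron vector of the symmetric matrix $(H_{ij})_{i,j\in J}$, with eigenvalue $\rho_J$. Entrywise comparison gives $\rho_J\le\rho_{n,k}$. Since $H_{0j}\ge2H_{ij}$ for $i\ge1$, we also have $p_0\ge2p_i$. Relations (3.5)–(3.8) give

$$\rho b_i\le(Hb)_i-(H\Delta)_i+G_i,\qquad i\in J, \tag{3.9}$$

where $G_i=\ell_{n-i}$ if $i\ge1$ and $\ell_{n-i}=\ell_{n-i+1}$, and $G_i=0$ otherwise.

If $G_i>0$, then $m=n-i\ge2$, and

$$\Delta_m\ge A_m-\ell_m=A_{m-1},\qquad G_i=\ell_m\le A_{m-1}+D\le2A_{m-1}.$$

Hence $p_iG_i\le p_0H_{0m}\Delta_m$. Distinct indices $i$ give distinct $m$, so $\sum_ip_iG_i\le p_0(H\Delta)_0$. Multiplying (3.9) by $p_i$ and summing, we obtain

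$$\rho\sum_{i\in J} p_ib_i\le\rho_J\sum_{i\in J} p_ib_i.$$

Thus $\rho\le\rho_{n,k}$. □

**Table 3.1.** Maximal weighted order $\rho_{n,k}$

| | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| $n=2$ | 2 | $1+\sqrt2$ | $1+\sqrt2$ | $1+\sqrt2$ |
| $n=3$ | 4 | **5** | 5.156 | 5.156 |
| $n=4$ | 8 | 10 | 10.477 | 10.550 |

The value $5.156\ldots$ is the largest root of $\lambda^3-5\lambda^2-\lambda+1$. In [8], order six is derived for the exact value $\beta=1/c_1$ and a suitable weight. Within the class of Theorem 3.1, no number of parameters turns this into weighted order six with three evaluations.

### 3.2. Robustness requires a parameter

Consider a method without memory, $x^+=T_f(x)$. In this subsection each evaluation may be of $f$ or of any of its derivatives, and the rules need not be semialgebraic. Let $\mathcal P$ be the set of real polynomials with $f'>0$ on $\mathbf R$. Each has exactly one real zero, and that zero is simple.

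**Theorem 3.2.** *Let a method without memory use at most $n$ function and derivative values per iteration. Suppose that, for every $f\in\mathcal P$, the map $T_f$ is defined off the zero and extends continuously to $\mathbf R$. Then there are $f\in\mathcal P$ and $x_0\in\mathbf R$ for which the iterates neither reach nor converge to the zero.*

*Proof.* We first show that finitely many function and derivative values of a smooth function $g$ with $g'\ge1$ can be matched by a member of $\mathcal P$. Let the nodes $z_l$ lie in $[-R,R]$, where $R\ge1$, and let the derivative orders be at most $m$, where $m\ge1$.

Approximate $g$ by a polynomial in $C^m[-3R,3R]$ and add a small Hermite correction. This gives a polynomial $p$ that matches the data and has $p'\ge1/2$ on that interval. The polynomial

$$q_N(z)=\Big(\frac z{2R}\Big)^{2N+1}\prod_l(z-z_l)^{2m+2}$$

has zero data. As $N\to\infty$, its derivative tends to zero uniformly on $[-R,R]$. The derivative is positive for $|z|>R$, and for large $N$ it exceeds $|p'|$ throughout $|z|\ge3R$. So $p+q_N\in\mathcal P$ for large $N$.

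Suppose now that the method succeeds for all $f\in\mathcal P$ and all starting points. Then $T_f$ has no fixed point other than $\gamma$. If $T_f(x)>x$ held throughout $(\gamma,\infty)$, the orbits there would move away from $\gamma$. The same reasoning applies on the left, so continuity gives

$$T_f(x)<x\ \ (x>\gamma),\qquad T_f(x)>x\ \ (x<\gamma),\qquad T_f(\gamma)=\gamma. \tag{3.10}$$

For each $x\in(-\frac12,\frac12)$, consider two runs of one iteration from $x$. In both, a query for $f(z)$ is answered by $z-1$ if $z<x$ and by $z+1$ if $z>x$. First derivatives are reported as $1$ and higher derivatives as $0$. The value at $x$ itself is $x+1$ in the *right run* and $x-1$ in the *left run*.

Each run has finitely many nodes, so its jump can be smoothed in a gap next to $x$. Its answers are therefore those of a member of $\mathcal P$. By (3.10), the right run moves strictly left and the left run moves strictly right. Choose $\eta(x)>0$ smaller than both step lengths, and smaller than the distance from $x$ to every other node of either run.

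The interval is uncountable, so $\eta(x)>1/j$ for some integer $j$ and infinitely many $x$. Choose two such points $a<b$ with $b-a<1/j$. The left run from $a$ has no node in $(a,b]$, and the right run from $b$ has no node in $[a,b)$.

Both runs are thus consistent with one smooth function $g$, with $g'\ge1$, that equals $z-1$ for $z\le a$ and $z+1$ for $z\ge b$. Match their data by $f\in\mathcal P$. Then

$$T_f(b)<a<\gamma<b<T_f(a).$$

By continuity, some $c\in(\gamma,b)$ has $T_f(c)=a$, and so $T_f^2(c)>b>c$.

We finish as in Coppel's convergence criterion [5]. If $T_f^2(z)=z$ for some $z>\gamma$, the orbit of $z$ is periodic and avoids $\gamma$. Otherwise $T_f^2(z)>z$ for all $z>\gamma$, and the even iterates of $c$ increase away from $\gamma$. Both cases contradict global convergence. □

The theorem applies to the family of [8] for every fixed choice of its parameters. Indeed, for $f\in\mathcal P$ its divided difference $f[x,w]$ is positive. The identity

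$$y-\gamma=(x-\gamma)(w-\gamma)\,\frac{f[x,w,\gamma]}{f[x,w]}$$

shows that its ratios $f(y)/f(x)$ and $f(y)/f(w)$ extend continuously.

The theorem makes no claim about the measure of the set of failing starting points. It does not cover discontinuous iteration maps or inner loops of unbounded length.

### 3.3. The test functions of Khattri and Agarwal

Robustness is tested in [8] on $f(x)=x^3+3x^2-10$, starting from $0$, $-2$ and $10000$. The local maximum of this cubic is $f(-2)=-6$. It therefore satisfies the hypotheses of Theorem 2.1, with $\gamma\approx1.492$. Method (2.1) converges from every $x_0$ and every $\beta_0>0$, with R-order at least five.

For example, take the critical point $x_0=0$ and $\beta_0=1$. The trial points $10$, $5$ and $5/2$ pass the zero, so the iterate stays in place while $\beta$ is halved three times. The fourth iteration has $w=5/4$, $y=5/3$ and $\kappa=-32/297$. It gives $x_4=1445/891\approx1.622$.

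The other robustness test in [8], $\cos^2x-x/5$, has three zeros and lies outside Theorem 2.1. The same is true of the two double zeros used there in the comparison with Matlab's `fzero`.
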